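# Realising Pure Adaptive Search by Localisation

Claude

*Autonomous unpublished manuscript*

### Evaluation Bounds for General, Hilbert and Smooth Function Classes

**Abstract.** Given a class of objective functions, Pure Localisation Search (PLS) samples uniformly from the points that may still improve on the best value found. Its records are those of Pure Adaptive Search (PAS). We bound the number of evaluations between records, for an arbitrary class, by a single combinatorial quantity. There are two main consequences.

Suppose first that the class is a ball in a Hilbert space. On every function without plateaus, PLS is then within a logarithmic factor of every method that realises PAS by sampling enlargements of the level set valid for the ball of twice the radius. The constants are absolute.

Suppose next that the class has three bounded derivatives, and that the function has no plateaus and a unique, interior, nondegenerate global minimiser. Then the expected number of non-improving evaluations in the entire run is finite. For bounded analytic functions with interactions of fixed order, it is polynomial in the dimension and in the logarithm of a condition number. Only evaluations are counted, not the work of sampling.

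**Key words:** Global optimisation, pure adaptive search, localisation, instance optimality, complexity.

## 1. Introduction

Pure Adaptive Search draws each point uniformly from the set where the objective function improves on its best known value. Zabinsky and Smith [17] proved that, for Lipschitz problems, its expected number of iterations is at most linear in the dimension. The improving set, however, is unknown.

Baritompa, Zhang, Mladineo, Wood and Zabinsky [3] proposed sampling from a known superset, the localisation, and named the method Pure Localisation Search. They called an algorithm Somewhat Adaptive Search (SAS) if its records are those of PAS and the expected wait for each record is at most a constant $\beta$. They proved that PLS is SAS for certain functions of one variable. They closed by asking whether $\beta$ might be polynomial in the dimension for a simplicial cone.

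Later guarantees are tied to particular geometries. The spherical form of PLS reappeared as LIPO in [13], where its rate at a sharp minimum carries a factor exponential in the dimension. A version based on rankings is studied in [12]. The cost of certifying a Lipschitz optimum is described in [2, 18], up to factors that depend on the dimension. For kernel classes, exponential convergence at a nondegenerate optimum is proved in [6] for a branch and bound method. Random sampling of a shrinking domain is shown in [15] to have order-optimal worst-case regret, under assumptions on the eigenvalues, the eigenfunctions and the level sets.

For which problems, then, does localisation deliver PAS, and could a more cleverly chosen enlargement of the level set do much better?

We first show that, for any class, $\beta$ is controlled by the largest needle-in-a-haystack problem contained in a random sample (Theorem 2.1). In a Hilbert space this quantity is at most three times the cost of the best enlargement of the level set. The enlargement must be valid for twice the norm bound, but it may be designed with knowledge of the function and may use derivatives (Theorem 4.1 and Corollary 4.1).

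For smooth functions with a nondegenerate interior minimum and no plateaus, we show that PLS eventually makes a record at every evaluation (Theorem 5.1). For an infinite-dimensional class of analytic multimodal problems of this kind, the expected cost of PLS exceeds that of PAS by an additive polynomial in the dimension (Theorem 5.2). For the simplicial cone of [3], on the other hand, $\beta$ is at least exponential (Proposition 6.1).

Our haystacks adapt the star number of Hanneke and Yang [9] and the inference dimension of Kane, Lovett, Moran and Zhang [10]. The latter was applied to linear optimisation in [5]. The "haystack dimension" of [1] is a different quantity. Our worst-case dichotomy, Theorem 3.1, is the counterpart for optimisation of the dichotomies in [9, 10]. The algorithms of [5, 10] query whole batches and rely on their exchangeability. PLS skips points as it goes and loses whatever they would have revealed, so a different argument is needed.

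The general criterion is proved in Section 2 and the dichotomy in Section 3. Section 4 treats Hilbert spaces, Section 5 smooth functions, and Section 6 the example of [3].

## 2. Localisations and Haystacks

Let $\mu$ be a Borel probability measure on $S\subseteq\mathbf R^n$. "Uniform" sampling always refers to $\mu$. In the usual case $S$ is a convex body and $\mu$ is normalised volume. We minimise an unknown member $f$ of a known class $F$ of Borel functions on $S$. Write
$$S_y=\{x:f(x)<y\},\qquad p(y)=\mu(S_y).$$
We consider only levels with $p(y)>0$. We say that $f$ has *no plateaus* if $\mu\{f=y\}=0$ for all $y$.

Let $N(y)$ be the number of evaluations an algorithm needs to obtain a value below $y$. For $k\ge2$, let $I_k$ be the number of evaluations after record $k-1$, up to and including record $k$. The record values $W_1,W_2,\dots$ of Pure Random Search (PRS) are the values of PAS, and
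$$E[N_{PAS}(y)]\le 1+\ln(1/p(y)),$$
with equality when there are no plateaus (see [17]). Plateaus only remove strict records, as the quantile transformation shows. An algorithm is *SAS with constant* $\beta$ if its record values are distributed as $(W_k)$ and $E[I_k]\le\beta$ for all $k$.

For a finite set $A\subseteq S$ put
$$L(A,y)=\{x\in S:\ \text{some } g\in F \text{ has } g=f \text{ on } A \text{ and } g(x)<y\}.$$
This set contains $S_y$, decreases with $A$ and increases with $y$. We assume that the relation $x\in L(\{x_1,\dots,x_k\},y)$ is universally measurable in all its arguments jointly. This holds, for example, when $S$ is compact and $F$ is a Borel subset of $C(S)$.

DEFINITION 2.1. Pure Localisation Search for the class $F$

*Initial Step:* Set $L_0=S$.

*Iterative Step:* For $k=1,2,\dots$, while $\mu(L_{k-1})>0$:

(i) Draw $x_k$ uniformly from $L_{k-1}$ and evaluate $f(x_k)$.

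(ii) Set $L_k=L(\{x_1,\dots,x_k\},\ \min_{i\le k}f(x_i))$.

This is the scheme of [3] with the largest removal regions that $F$ justifies. For the class of $M$-Lipschitz functions it is Spherical PLS.

DEFINITION 2.2. A finite set $H\subseteq S\setminus S_y$ is a *haystack at level* $y$ if $x\in L(H\setminus\{x\},y)$ for every $x\in H$. Let $h_y(A)$ be the largest size of such a set contained in $A$, and put
$$b(y)=E[h_y(\Pi)],$$
where $\Pi$ is a Poisson sample of intensity $\mu/p(y)$.

Thus any one point of a haystack may hide a value below $y$ without this being visible at the others. Subsets of haystacks are haystacks, so $h_y$ is monotone and subadditive. Also $b(y)\le1/p(y)$.

THEOREM 2.1. *Let $F$ be any class and let $f\in F$.*

(i) *If $b(z)\le b$ for all $z\ge y$, then*
$$E[N_{PLS}(y)]\le(100b+3)\bigl(1+\ln(1/p(y))\bigr).$$

(ii) *If $f$ has no plateaus and $b(z)\le b$ at every level, then PLS is SAS with $\beta=350b+10$.*

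We prove (i) directly, since the $I_k$ are not independent of the number of records required.

Let points arrive as a Poisson process of intensity $dt\otimes\mu$, and evaluate an arrival exactly when it lies in the current localisation. The evaluated points form a run of PLS. No record of the arrival sequence is skipped, so the records of PLS are those of PAS.

Write $L_t$ for the localisation at time $t$, $\alpha_t$ for the best value, and $p_t=p(\alpha_t)$. Before the first arrival take $\alpha_t=\infty$ and $p_t=1$, and set $b(\infty)=0$. Let $\mathcal R$ be the $\sigma$-field generated by the times and positions of all the records.

Call a sequence $x_1,\dots,x_j$ in $S\setminus S_y$ *unresolved at level* $y$ if $x_i\in L(\{x_1,\dots,x_{i-1}\},y)$ for every $i$. These are one-sided versions of the eluder sequences of [14]. Subsequences of an unresolved sequence are unresolved.

The proof rests on two facts. The first combines backwards analysis [16] with the first moment bound for increasing subsequences [8].

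FACT 1. *Let a list $A$ of $r$ points of $S\setminus S_y$, possibly with repetitions, be put in uniformly random order. Let $h=h_y(A)$, and let $J$ be the length of the longest unresolved subsequence. Then $E[J]\le\frac52\sqrt{hr}$.*

*Proof.* In a sublist $B$, call an entry $x$ exposed if $x\in L(B',y)$, where $B'$ consists of the other entries. A repeated point is never exposed. The exposed entries form a haystack, so there are at most $h$ of them.

Fix $j$ entries and reveal their order from last to first. For them to be unresolved, the last of the first $i$ must be exposed among those $i$, for each $i\le j$. This has probability at most $h^j/j!$. Counting the subsequences of a longest unresolved subsequence gives
$$E[5^J]=\sum_j4^jE\binom Jj\le\sum_j\frac{(4hr)^j}{(j!)^2}\le e^{4\sqrt{hr}}.$$
Now apply Jensen's inequality, noting that $4/\ln5<5/2$. □

FACT 2. *Let $t>0$ and $z=\alpha_{t/2}$. On the event $p(z)>0$,*
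$$E[\mu(L_t)\mid\mathcal R]\le(1+25b(z))\,p_{t/2}+\frac{50\,b(z)}t .$$

*Proof.* We may suppose $z<\infty$. Condition on all arrivals up to time $t/2$ and on all later arrivals in $S_z$. This determines every record. The later arrivals outside $S_z$ remain a Poisson process. All expectations in this proof are conditional.

For $0<u\le t/2$ put $a(u)=E[\mu(L_{t/2+u}\setminus S_z)]$. By subadditivity, the expected value of $h_z$ on the arrivals in $(t/2,t]$ is at most
$$\bar h=(1+t\,p(z)/2)\,b(z).$$

Consider the time window $(t/2+u/2,\ t/2+u]$, and list its arrivals that lie in $L_{t/2+u/2}\setminus S_z$. The list has expected length $(u/2)\,a(u/2)$. Given its entries, their order is uniformly random.

The points outside $S_z$ that are evaluated during the window form a subsequence of this list, unresolved at level $z$. Their expected number is $\int_{u/2}^ua(s)\,ds\ge(u/2)\,a(u)$. Fact 1 and the Cauchy–Schwarz inequality give
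$$u\,a(u)\le5\sqrt{\bar h\,(u/2)\,a(u/2)}.$$
The supremum $\Phi$ of $u\,a(u)$ over $(0,t/2]$ is finite and satisfies $\Phi\le5\sqrt{\bar h\Phi}$. Hence $\Phi\le25\bar h$ and $a(t/2)\le50\bar h/t$. Adding $\mu(S_z)=p_{t/2}$ and averaging given $\mathcal R$ completes the proof. □

*Proof of Theorem 2.1.* Evaluations occur at rate $\mu(L_t)$. Let $\sigma\le\tau$ be stopping times and $B$ an event determined by time $\sigma$, all three being $\mathcal R$-measurable. If $b(\alpha_{t/2})\le b$ for $t<\tau$, then Fact 2 gives
$$E\bigl[1_B\,\#\{\text{evaluations in }(\sigma,\tau]\}\bigr]\le E\Bigl[1_B\int_\sigma^\tau\min\Bigl\{1,\ (1+25b)p_{t/2}+\frac{50b}t\Bigr\}dt\Bigr].\tag{1}$$

(i) Let $T$ be the time of the first arrival in $S_y$, so that $E[T]=1/p(y)$. Records occur at rate $p_t$, whence
$$E\int_0^Tp_{t/2}\,dt\le2E\int_0^Tp_t\,dt=2E[N_{PAS}(y)].$$
Also $E[\max(\ln T,0)]\le\ln(1+1/p(y))\le1+\ln(1/p(y))$. Apply (1) on $(0,T]$, bounding the integrand by $1$ for $t\le1$.

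(ii) Let $\tau_j$ be the time of record $j$ and let $\pi_j=p(W_j)$, with $\tau_0=0$ and $\pi_0=1$. As there are no plateaus,
$$\pi_j=U_1\cdots U_j,\qquad \tau_j-\tau_{j-1}=Z_j/\pi_{j-1},$$
where the $U_j$ are uniform on $(0,1)$, the $Z_j$ are standard exponential, and all are independent. Since $\tau_{k-1}\ge Z_{k-1}/\pi_{k-2}$,
$$\ln\frac{\tau_k}{\tau_{k-1}}\le\ln\frac{Z_{k-1}+Z_k}{Z_{k-1}}+\ln\frac1{U_{k-1}}.\tag{2}$$
Each term on the right is standard exponential. Further,
$$\int_{\tau_{k-1}}^{\tau_k}p_{t/2}\,dt\le2\sum_{j\le k}Z_j\,1\{2\tau_j>\tau_{k-1}\}.\tag{3}$$

Put $R_j=\tau_j\pi_{j-1}$, so that $R_1=Z_1$ and $R_j=R_{j-1}U_{j-1}+Z_j$. Then $E[R_j]\le2$ and $E[Z_jR_j]\le3$. For $j\le k-2$, the event in (3) implies $\tau_{k-1}-\tau_{k-2}<\tau_j$, that is, $Z_{k-1}<R_jU_j\cdots U_{k-2}$. The $j$th summand therefore has expectation at most $3\cdot2^{-(k-1-j)}$.

So the right side of (3) has expectation at most $2(3+2)=10$. By (1) and (2), $E[I_k]\le10(1+25b)+100b$. □

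## 3. A Dichotomy Between PAS and PRS

Let $h(F)$ be the supremum of the sizes of haystacks, over all $f\in F$ and all real $y$. When the feasible region is arbitrary, so that $\mu$ ranges over all probability measures, this number decides the worst case.

THEOREM 3.1.

(i) *If $h=h(F)$ is finite, then for every $\mu$ and every $f\in F$ the conclusions of Theorem 2.1 hold with $b=h$. The SAS conclusion again requires that $f$ have no plateaus.*

(ii) *For each integer $1\le m\le h(F)$ there are a uniform measure on $m$ points and a level $y$ with the following property. Every algorithm confined to those points has $E[N(y)]\ge(m+1)/2$ on some member of $F$ for which $p(y)=1/m$.*

In (ii), PRS takes $m$ evaluations on average. Hence either PLS always attains the PAS bound up to a constant factor, or there are arbitrarily large feasible sets on which no algorithm confined to them beats PRS by more than a factor of two in the worst case.

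*Proof.* Part (i) holds because $b(y)\le h$. For (ii), take a haystack $H$ of size $m$ for some $f$ and $y$. For $x\in H$ let $g_x\in F$ agree with $f$ on $H\setminus\{x\}$ and satisfy $g_x(x)<y$. Fix the random choices of the algorithm. Its run on $g_x$ agrees with its run on $f$ until $x$ is evaluated. The average over $x$ of the time at which this happens is at least $(m+1)/2$. □

Randomisation is essential in (i). For each linear order $\preceq$ on $\{1,\dots,m\}$, let $F$ contain $f(x)=\sum_{z\preceq x}2^z$. An evaluation at $x$ reveals which points are worse than $x$, so $h(F)=1$. Yet a deterministic algorithm needs $m$ evaluations to reach the minimiser if each new query is declared the worst of the remaining points.

## 4. Near-Optimality of PLS in a Hilbert Space

We now fix $\mu$ and $f$. Let $F$ be the ball $\{\|g\|\le M\}$ of a real Hilbert space of functions on $S$. Examples are Sobolev spaces and the native spaces of kernels.

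For a list $\lambda=(\lambda_1,\dots,\lambda_m)$ of linear functionals, with $m\ge0$, define the enlargement
$$\Gamma(\lambda,y)=\{x:\ \text{some } g \text{ has } \|g\|\le2M,\ \lambda(g)=\lambda(f),\ g(x)<y\}\supseteq S_y .$$
One step of PAS can be made by measuring $\lambda(f)$ and then sampling $\Gamma(\lambda,y)$ until $S_y$ is hit. The least expected cost of doing so is
$$c(y)=\inf_{m,\lambda}\Bigl[m+\frac{\mu(\Gamma(\lambda,y))}{p(y)}\Bigr].$$
Clearly $1\le c(y)\le1/p(y)$. With $M$ in place of $2M$ this benchmark would degenerate, since for $\|f\|=M$ the single functional $\langle\cdot,f\rangle$ would determine $f$.

DEFINITION 4.1. An *enclosure method* is a procedure, possibly randomised and possibly depending on $f$, whose steps are of two kinds.

(i) A *measurement* applies any linear functional to $f$.

(ii) A *trial* evaluates $f$ at a uniform point of a set containing $\Gamma(\lambda,\alpha)$. Here $\lambda$ lists the functionals used in all earlier steps, and $\alpha$ is the best earlier trial value, initially $\infty$.

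For such a method $A$, let $N_A(y)$ count the steps until a trial falls in $S_y$.

THEOREM 4.1. *At every level, $b(y)\le3c(y)$. In particular, if $f$ has no plateaus and $c(y)\le c$ at every level, then PLS is SAS with $\beta=1060\,c$.*

COROLLARY 4.1. *There is an absolute constant $C$ such that, for every $f\in F$ without plateaus, every level $y$ and every enclosure method $A$,*
$$E[N_{PLS}(y)]\le C\,\bigl(1+\ln(1/p(y))\bigr)\,E[N_A(y)].$$

The logarithmic factor is the complexity of PAS itself, which for Lipschitz problems is at most linear in $n$. For such problems, if any enclosure method needs only polynomially many steps, then so does PLS.

*Proof of Theorem.* Fix $\lambda$. We claim that a haystack $H$ at level $y$ with $|H|\ge3m+3$ meets $\Gamma(\lambda,y)$.

For $x\in H$ choose $g_x\in F$ equal to $f$ on $H\setminus\{x\}$ with $g_x(x)<y$, and put $u_x=g_x-f$. Then $u_x(x)<0$, and $u_x$ vanishes on the rest of $H$. The $u_x$ are therefore a basis of their span $V$, with coordinate functionals $v\mapsto v(x)/u_x(x)$.

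Let $P$ be the orthogonal projection onto
$$V_0=\{v\in V:\lambda(v)=0,\ \langle v,f\rangle=0\}.$$
Computing the trace of $P$ on $V$ in this basis gives
$$\sum_{x\in H}\frac{(Pu_x)(x)}{u_x(x)}=\dim V_0\ge|H|-m-1\ge\tfrac23|H|.$$
Hence $(Pu_x)(x)\le\frac23u_x(x)$ for some $x\in H$. The function $g=f+\frac32Pu_x$ then has $\lambda(g)=\lambda(f)$ and $g(x)\le g_x(x)<y$. Since $Pf=0$, we have $Pu_x=Pg_x$, and so
$$\|g\|^2=\|f\|^2+\tfrac94\|Pg_x\|^2\le4M^2 .$$
Thus $x\in\Gamma(\lambda,y)$, as claimed.

It follows that any haystack has at most $3m+2$ points outside $\Gamma(\lambda,y)$. Counting all the points of $\Pi$ in $\Gamma(\lambda,y)\setminus S_y$, we obtain
$$b(y)\le3m+1+\mu(\Gamma(\lambda,y))/p(y).$$
Therefore $b(y)\le3c(y)$. The last statement follows from Theorem 2.1. □

*Proof of Corollary.* By Theorems 2.1 and 4.1, it suffices to show that $c(z)\le24E[N_A(y)]$ for all $z\ge y$. We may suppose that $N_A(y)$ is almost surely finite and that $c=c(z)>24$, so that $p(z)<1/24$.

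The record values of the trials are those of PAS. Let $w$ be the first of them with $p(w)\le2p(z)$. With probability $1/2$ we have $p(w)>p(z)$. In that case $w>z\ge y$ and $\Gamma(\lambda,w)\supseteq\Gamma(\lambda,z)$ for all $\lambda$, so $c(w)\ge c/2$.

During the first $\lfloor c/8\rfloor$ steps, any trial made at level $w$ then samples a set of measure at least $(3c/8)\,p(w)$. The conditional probability that one of these trials improves on $w$ is at most $1/3$. Hence $P[N_A(y)>c/8]\ge\frac12\cdot\frac23=\frac13$. □

## 5. Smooth Functions: PLS Becomes PAS

In this section $\kappa\ge10n$, $S$ is a convex body of diameter at most $\kappa$, and $\mu$ is normalised volume. Let $x_*$ minimise $f$ and let $y_*=f(x_*)$. The letter $C$ denotes absolute constants, and $C_q$ constants depending only on $q$.

DEFINITION 5.1. The minimum of $f$ is *$\kappa$-regular* if $S$ contains the ball of radius $1/\kappa$ about $x_*$, and $f(x)-y_*\ge|x-x_*|^2/\kappa$ on $S$.

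A $C^2$ function whose unique global minimiser is interior, with positive definite Hessian, has this property for all large $\kappa$. Other local minima are allowed. Let $\Omega$ be the total number of evaluations, in an infinite run of PLS, that are not records.

THEOREM 5.1. *Let $F$ be any class of $C^3$ functions whose derivatives of orders one to three have operator norm at most $\kappa$ on $S$. Let $f\in F$ have no plateaus and a $\kappa$-regular minimum. Then PLS is SAS and $E[\Omega]<\infty$. For $0<\epsilon\le1/\kappa$,*
$$E[N_{PLS}(y_*+\epsilon)]\le E[N_{PAS}(y_*+\epsilon)]+E[\Omega]\le1+\frac n2\ln\frac{\kappa^3}\epsilon+E[\Omega].$$

For $q\ge1$, let $\mathcal A_q(\kappa)$ consist of the functions that are holomorphic and bounded in modulus by $\kappa$ on the polydisc $\{\max_i|z_i|<12\}$, are real at real points, and are sums of terms each depending on at most $q$ variables. Examples, for suitable $\kappa$, are polynomials of degree $q$, trigonometric pair interactions, and Rastrigin functions with exponentially many local minima.

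THEOREM 5.2. *Let $S\subseteq[-1,1]^n$ and $F=\mathcal A_q(\kappa)$.*

(i) *For every $f\in F$ and $0<\epsilon\le1$,*
$$E[N_{PLS}(y_*+\epsilon)]\le C_q\bigl(n\ln(\kappa/\epsilon)\bigr)^{2q+1}.$$

(ii) *If the minimum of $f$ is $\kappa$-regular, then PLS is SAS, with*
$$\beta\le C_q(n\ln\kappa)^{2q}\qquad\text{and}\qquad E[\Omega]\le C_q\,n^{2q+7}(\ln\kappa)^{2q+1}.$$

Polynomially many evaluations also suffice to approximate such a function by interpolation. The point of the theorem is that PLS needs no design of its evaluations and produces exactly the records of PAS. In case (ii), its excess cost does not depend on the accuracy.

For $\eta>0$, let $\ell(\eta)$ be the supremum of the lengths of sequences that are unresolved at some level $y$ and lie in $\{f\ge y+\eta\}$. A haystack is unresolved in any order, so $\ell(\eta)$ also bounds the size of haystacks in that set. Put
$$D=(n+1)(n+2)/2,\qquad w_0=\kappa^{-11}.$$
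Here $D$ is the dimension of the space of polynomials of degree at most two, and $D+1\le\kappa^2$.

*Proof of Theorem 5.1.* Take $x_*=0$ and $y_*=0$. Then $|x|^2/\kappa\le f(x)\le\kappa|x|^2/2$. The Hessian is at least $2/\kappa$ at the origin, so $f$ is convex on $\{|x|\le\kappa^{-2}\}$. Consequently $S_w$ is convex for $w\le\kappa^{-5}$, and
$$p(w')\le(w'/w)^n\,p(w)\qquad(0<w\le w'\le\kappa^{-5}).\tag{4}$$
For $w\le1/\kappa$, the set $S_w$ lies between the balls of radii $\sqrt{w/\kappa}$ and $\sqrt{\kappa w}$. Therefore
$$(w/\kappa^3)^{n/2}\le p(w)\le(\kappa^3w)^{n/2}\qquad(0<w\le1/\kappa).\tag{5}$$
This gives the displayed inequalities of the theorem. It remains to bound $b(w)$ and $E[\Omega]$.

*Step 1: the numbers $b(w)$ are bounded.* Differences of members of $F$ are $2\kappa$-Lipschitz. The points of a sequence counted by $\ell(\eta)$ are thus at least $\eta/(2\kappa)$ apart, and $\ell(\eta)<\infty$.

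Let $w\le w_0/2$. Suppose that a haystack at level $w$ has $D+1$ points in $\{(1+1/n)w\le f\le w_0\}$. Define $u_x=g_x-f$ at these points as in Section 4. Some combination $v=\sum a_xu_x$ with $\max|a_x|=1$ has zero Taylor polynomial of degree two at the origin. At a point $x$ with $|a_x|=1$,
$$f(x)/\kappa\le f(x)-w<|u_x(x)|=|v(x)|\le(D+1)\kappa|x|^3\le\kappa^{9/2}f(x)^{3/2}.$$
This contradicts $f(x)\le w_0$.

By (4), the expected number of points of $\Pi$ in $\{w\le f<(1+1/n)w\}$ is less than $2$. Hence
$$b(w)\le2+D+\ell(w_0/2)\qquad(w\le w_0/2).\tag{6}$$
At higher levels $b(w)\le1/p(w_0/2)$. So $b=\sup_wb(w)$ is finite, and PLS is SAS by Theorem 2.1.

*Step 2: consecutive records are good interpolation nodes.* Let $\xi_i$ be the position of record $i$. Take $k\ge k_0=\lceil C_0nD^3\ln\kappa\rceil$, where $C_0$ is a sufficiently large absolute constant, and put
$$j=k-D\ge k/2,\qquad s=\frac k{64nD^2},\qquad \Lambda=De^{4D^2s}=De^{k/(16n)}.$$
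Let $G_k$ be the event, determined by the first $k$ records, that

(a) $\pi_j\le e^{-j/2}$;

(b) $\pi_k\ge e^{-s}\pi_j$;

(c) every polynomial $Q$ of degree at most two has $\sup_{S_{W_j}}|Q|\le\Lambda\max_{j<i\le k}|Q(\xi_i)|$.

By Markov's inequality, applied to $\pi_j$ and to $(\pi_j/\pi_k)^{1/2}$, conditions (a) and (b) fail with probabilities at most $e^{j/2}2^{-j}$ and $2^De^{-s/2}$ respectively. When (a) holds, (5) gives
$$W_j\le\kappa^3e^{-j/n}\le w_0/2,$$
so that $K=S_{W_j}$ is convex.

Condition on the first $j$ records, assuming (a). Where (b) holds, the density of $(\xi_{j+1},\dots,\xi_k)$ with respect to the uniform distribution on $K^D$ is at most $\prod_{i=j}^{k-1}\pi_j/\pi_i\le e^{Ds}$.

We use the Remez inequality of Brudnyi and Ganzburg [4]: if $\Delta\ne0$ is a polynomial of degree at most $d$ on a convex body in $\mathbf R^r$, then the set where $|\Delta|\le\theta\sup|\Delta|$ occupies a fraction at most $4r\theta^{1/d}$ of the body.

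Apply it on $K^D$ to the determinant $\Delta$ of the quadratic interpolation problem, with $r=nD$, $d=2D$ and $\theta=e^{-4D^2s}$. The exceptional fraction is at most $4nDe^{-2Ds}$. Outside the exceptional set, Cramer's rule bounds each Lagrange polynomial by $1/\theta$ on $K$, which gives (c). Thus
$$P[G_k^c]\le e^{j/2}2^{-j}+2^De^{-s/2}+4nDe^{-Ds}\le e^{-s/4}.\tag{7}$$

*Step 3: on $G_k$ the localisation is thin.* Suppose that $G_k$ holds, and let $x$ belong to the localisation after record $k$, with $f(x)\le w_0$. There is $g\in F$ with $g(x)<W_k$ such that $u=g-f$ vanishes at $\xi_{j+1},\dots,\xi_k$. Let $Q$ be the Taylor polynomial of $u$ of degree two at the origin. Then $|u-Q|\le\kappa^3f^{3/2}$ on $S$.

By (c), $|Q|\le\Lambda\kappa^3W_j^{3/2}$ on the ball of radius $\sqrt{W_j/\kappa}$. A quadratic bounded by $1$ on $[-1,1]$ is bounded by $1+2t^2$ at every real $t$. Applying this on the line through $0$ and $x$ gives
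$$f(x)-W_k<|u(x)|\le\delta\,(W_j+f(x))+\kappa^3f(x)^{3/2},\qquad\delta=2\Lambda\kappa^5W_j^{1/2}.\tag{8}$$
By (5) and (b), $W_j/W_k\le\kappa^6e^{2s/n}$. Therefore
$$\zeta:=3\delta\,W_j/W_k\le\kappa^{16}e^{-k/(8n)}\le n^{-2}e^{-k/(16n)}.$$
In particular $\delta\le1/8$. Since also $\kappa^3f(x)^{1/2}\le1/8$, inequality (8) implies $f(x)<\frac32W_j$. Substituting this back into (8) gives
$$f(x)<W_k+3\delta W_j=(1+\zeta)W_k.$$

Between records $k$ and $k+1$, every non-record evaluation in $\{f\le w_0\}$ is therefore an arrival in $\{W_k\le f<(1+\zeta)W_k\}$. By (4), the expected number of these arrivals is at most $(1+\zeta)^n-1\le2n\zeta$. The sum of these bounds over $k\ge k_0$ is at most $32$.

*Step 4: the remaining evaluations.* The evaluations in $\{f>w_0\}$ made while the best value is at most $w_0/2$ form an unresolved sequence at level $w_0/2$. There are at most $\ell(w_0/2)$ of them in the whole run.

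The expected number of evaluations up to record $k_0$ is at most $C(b+1)k_0$, by Theorem 2.1. For $k\ge k_0$, inequalities (1), (2), (3) and Cauchy–Schwarz give
$$E[I_{k+1}1_{G_k^c}]\le C(b+1)\,k\,P[G_k^c]^{1/2}.$$
By (7) and the choice of $k_0$, these terms sum to at most $C(b+1)$. Altogether,
$$E[\Omega]\le\ell(w_0/2)+C(b+1)\,n^7\ln\kappa.\tag{9}$$
This is finite. □

Two further facts, both for $F=\mathcal A_q(\kappa)$ and $S\subseteq[-1,1]^n$, lead to Theorem 5.2. The determinant argument in the first is familiar from greedy approximation [7].

FACT 3. *For $0<\eta\le1$, we have $\ell(\eta)\le C_q(n\ln(\kappa/\eta))^q$.*

*Proof.* At most $m=(nd)^q$ monomials of degree less than $d$ involve at most $q$ variables. Suppose that $x_1,\dots,x_{2m}$ is a sequence counted by $\ell(\eta)$, and let $u_i=g_i-f$, where $g_i$ is the function witnessing the condition at $x_i$. The matrix $(u_i(x_j))$ is triangular. Its diagonal entries exceed $\eta$ in modulus, and no entry exceeds $2\kappa$.

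By Cauchy's estimates, each $u_i$ is within $3\kappa\,12^{-d}$ on $S$ of its Taylor polynomial of degree less than $d$ at the centre of the polydisc. So the matrix has norm at most $4m\kappa$, and it is within $6m\kappa\,12^{-d}$ in norm of a matrix of rank at most $m$. Multiplying its singular values gives
$$\eta^{2m}\le(24m^2\kappa^2\,12^{-d})^m.$$
This is false for $d=\lceil C_q\ln(\kappa/\eta)\rceil$ with $C_q$ large enough. □

FACT 4. *If $0<\epsilon\le1$ and $y\ge y_*+\epsilon$, then*
$$p(y)\ge(\epsilon/\kappa^2)^n\qquad\text{and}\qquad b(y)\le C_q(n\ln(\kappa/\epsilon))^{2q}.$$

*Proof.* Cauchy's estimates show that the derivatives of orders one to three of any member of $F$ have norm at most $\kappa$ on $S$. Hence $S_y$ contains $x_*+(\epsilon/\kappa^2)(S-x_*)$, which proves the first claim. For the second we may suppose $y\le\kappa$, since otherwise $b(y)=0$.

We use the minimum modulus theorem [11, Chapter I, Theorem 11]: if $\psi$ is holomorphic for $|t|\le2e$, with $\psi(0)=1$ and $|\psi|\le B$, and if $0<\theta\le1$, then
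$$\ln|\psi(t)|\ge-(3+\ln(6/\theta))\ln B$$
for $|t|\le1$, outside discs whose radii sum to at most $\theta$.

For $z\in S$ apply this to
$$\psi(t)=\frac{f(x_*+t(z-x_*))-y}{y_*-y},\qquad B=\frac{2\kappa}\epsilon,\qquad\theta=\frac{(\epsilon/\kappa^2)^n}{2n}.$$
This is permitted because $1+4e<12$. Put $\eta=\epsilon B^{-3-\ln(6/\theta)}$. On each such segment, the set of $t\in[0,1]$ at which $|f-y|<\eta$ has length at most $2\theta$.

A uniform point of $S$ has the form $x_*+t(z-x_*)$, with $z$ on the boundary and $t$ independent of $z$ with density $nt^{n-1}\le n$. Therefore
$$\mu\{|f-y|<\eta\}\le2n\theta\le p(y),$$
and so $b(y)\le1+\ell(\eta)$. Finally $\ln(\kappa/\eta)\le Cn\ln^2(\kappa/\epsilon)$, and Fact 3 applies. □

*Proof of Theorem 5.2.* Part (i) follows from Fact 4 and Theorem 2.1(i).

In part (ii), $f$ is analytic and non-constant, so it has no plateaus and Theorem 5.1 applies. For levels up to $y_*+w_0/2$ use (6) and Fact 3. For higher levels use Fact 4 with $\epsilon=w_0/2$. Together these give $b\le C_q(n\ln\kappa)^{2q}$. Now apply Theorem 2.1(ii) and (9). □

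## 6. The Witch's Hat in Higher Dimensions

Lipschitz removal alone does not give polynomial bounds, even on a cone. Let $S$ be a convex body with the origin in its interior, let $\mu$ be normalised volume, and let $f(x)=\inf\{t>0:x\in tS\}$. Suppose that, when the best value is $\alpha$, each evaluated point $x_i$ removes a region whose volume is at most that of $(f(x_i)-\alpha)S$.

This covers Spherical PLS on the Euclidean cone over a ball. It also covers Simplicial PLS on the simplicial cone whose level sets are homothetic to the domain, which is the example at the end of [3].

PROPOSITION 6.1. *For $n\ge3$, such a search has $P[N(1/2)>2^{n-3}]\ge5/14$. If it is SAS, then $\beta\ge2^n/(240n)$.*

*Proof.* Here $p(w)=w^n$. With probability $1/2$, the first record $w$ with $p(w)\le2^{1-n}$ has $w>1/2$. At that level each removal region has measure less than $2^{-n}$. During the first $2^{n-3}$ evaluations, the localisation at level $w$ therefore has measure at least $7/8$. The conditional probability of improving on $w$ within those evaluations is at most $2^{n-3}\cdot2^{1-n}\cdot\frac87=\frac27$. This proves the first claim.

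The number of records with value at least $1/2$ has mean $n\ln2$, so it exceeds $6n$ with probability less than $1/8$. Hence $I_2+\dots+I_{6n+1}\ge2^{n-3}$ with probability at least $5/14-1/8>1/5$. It follows that $6n\beta\ge2^{n-3}/5$. □

All our bounds concern function evaluations, and they assume that the class, including its norm bound, is known. We have not shown that the localisation can be sampled in polynomial time. This cannot be expected throughout Theorem 5.2(i), since $\mathcal A_2(\kappa)$ contains, after scaling, the NP-hard problem of minimising a quadratic over a cube.
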